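\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[nohead,margin=1.1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nrm}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{On the Best Possible Speed-Up of Data-Driven Regularized\\
Stochastic Gradient Descent by Consistent Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data-driven regularized stochastic gradient descent adds the misfit of a learned forward model to the least-squares functional of an ill-posed system. We determine how many iterations this term can save when the model is \emph{consistent}, that is, when its misfit is stationary at the true solution. Consistency is necessary for convergence with constant step size and weight. We treat linear problems, and nonlinear problems with a two-sided range invariance, under a source condition of index $\nu<\frac12$. Suppose that the derivative of the model has error at most $\eps$, that the iteration is stable, and that the singular values decay at most geometrically. Then optimal accuracy at noise level $\delta$ requires at least of order $\min\{\delta^{-2/(1+2\nu)},\eps^{-1}\delta^{-1/(1+2\nu)}\}$ iterations. For commuting blocks and small nonlinearity, this bound is attained by an explicit nonlinear model, which is built from the forward map and uses one extra output coordinate. Thus an arbitrarily small fixed model error can reduce the Landweber iteration count to its square root. On linear problems, affine models give no gain in order. For linear problems with arbitrary blocks, we also characterize the mean-square rates slower than $1/k$ that are attainable by models whose misfit is minimized at the true solution.
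\end{abstract}

\section{Introduction}

We consider the recovery of $x^\dag$ from a system of ill-posed equations
\begin{equation}\label{eqn:sys}
 F_i(x)=y_i^\dag,\qquad i=1,\dots,n,
\end{equation}
where the maps $F_i$ act between real separable Hilbert spaces $X$ and $Y$, and $y_i^\dag=F_i(x^\dag)$. The observations are $y_i^\delta=y_i^\dag+\xi_i$ with $\frac1n\sum_i\|\xi_i\|^2\le\delta^2$. We write $F=n^{-1/2}(F_1,\dots,F_n)$, and likewise for other families indexed by $i$.

Zhou \cite{Zhou} proposed to solve \eqref{eqn:sys} with the help of approximations $G_i$ of $F_i$ learned from training data. The resulting data-driven regularized stochastic gradient descent (DSGD) reads
\begin{equation}\label{eqn:dsgd}
 x_{k+1}^\delta=x_k^\delta-\eta_k\Big(F_{i_k}'(x_k^\delta)^*\big(F_{i_k}(x_k^\delta)-y_{i_k}^\delta\big)
 +\lambda_kG_{i_k}'(x_k^\delta)^*\big(G_{i_k}(x_k^\delta)-y_{i_k}^\delta\big)\Big),\qquad x_1^\delta=x_1.
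\end{equation}
The indices $i_k$ are independent and uniform on $\{1,\dots,n\}$, and $\eta_k$ and $\lambda_k$ are the step size and the weight. The deterministic version is due to Aspri, Banert, \"Oktem and Scherzer \cite{Aspri}. For $\lambda_k=0$ one obtains the stochastic gradient descent (SGD) studied in \cite{JinLu,JZZ}.

Under a source condition of index $\nu\in(0,\frac12)$, with $\eta_k=\eta_0k^{-\alpha}$ and decaying weights, \cite{Zhou} bounds the mean squared error for exact data by $O(k^{-\min(2\nu(1-\alpha),\alpha)})$. For noisy data the resulting accuracy is essentially of optimal order, so what remains to be improved is the number of iterations. For SGD, sharper analyses that admit constant step sizes are available, with exact data \cite{BBG} and with discrepancy principles \cite{Jahn,QJin}. These estimates stay on the time scale of the Landweber method \cite{HNS,EHN}: a squared error of order $k^{-2\nu}$, and $\delta^{-2/(1+2\nu)}$ iterations. In the experiments of \cite{Zhou}, on the other hand, DSGD with a \emph{constant} weight often stops earlier than SGD. The theory in \cite{Zhou} does not cover such weights, and it treats the model error as a perturbation. Model error also acts as a perturbation when a learned operator replaces $F$ altogether \cite{Lunz,Gai}.

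In this work we ask whether a learned term that is never switched off can change the order of the iteration count, and by how much. Convergence with constant parameters forces an identity between $G$ and $F$, which we call consistency (Proposition \ref{prop:nec}). For consistent models, and for linear $F$ or nonlinear $F$ with a two-sided range invariance, we show that the time scale is
\begin{equation}\label{eqn:omega}
 \omega(k)=\sqrt k+\eps k,
\end{equation}
where $\eps$ bounds $\|G_i'-F_i'\|$. Theorem \ref{thm:lower} is the lower bound. In particular, no consistent model with bounded derivative gives a mean squared error $O(k^{-\gamma})$ with $\gamma>4\nu$ on the source set. Theorem \ref{thm:upper} gives an explicit model that attains $O(k^{-4\nu})$, and needs only $O(\delta^{-1/(1+2\nu)})$ iterations for optimal accuracy. It assumes commuting blocks, a small nonlinearity and a spare output coordinate. Theorem \ref{thm:general} treats arbitrary blocks.

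The square root itself is familiar from semi-iterative methods \cite{EHN} and from the preconditioning in Hilbert scales of Egger and Neubauer \cite{EN}; see \cite{Egger} for the data space and \cite{MR} for SGD. Our model works by turning \eqref{eqn:dsgd} into a preconditioned method of this kind. The new points are that the misfit of a model arbitrarily close to $F$ can have this effect, that the gain is proportional to the model error, and that the gain cannot be exceeded in the classes described above. The converse statements are in the spirit of Neubauer's results for spectral methods \cite{Neubauer}.

We write $e_k^\delta=x_k^\delta-x^\dag$, drop the superscript for exact data, and put $\nrm{z}=\E[\|z\|^2]^{1/2}$ and $|A|=(A^*A)^{1/2}$. For $Q\ge0$, $P_s[Q]$ is the spectral projection of $Q$ onto $[0,s]$. Section \ref{sec:main} states and discusses the results. Lower bounds are proved in Section \ref{sec:lower} and upper bounds in Section \ref{sec:rate}. Section \ref{sec:ex} gives examples, Section \ref{sec:conc} lists open cases, and Appendix \ref{app} contains auxiliary estimates.

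\section{Main results and discussions}\label{sec:main}

The following assumption is in force throughout.

\begin{assumption}\label{ass:F}
Let $\cB$ be the open ball of radius $\rho$ around $x_1$, and let $x^\dag\in\cB$.
\begin{itemize}
\item[\rm(i)] Each $F_i:\cB\to Y$ is continuously Fr\'echet differentiable. The blocks $K_i=F_i'(x_1)$ satisfy $\|K_i\|\le1$, and $K=F'(x_1)$ is compact and injective.
\item[\rm(ii)] {\rm(Two-sided range invariance.)} There are $\kappa\in[0,\frac1{10}]$ and operators $R_x^i$ on $Y$ and $S_x^i$ on $X$, with $x\mapsto S_x^i$ norm continuous, such that for all $x\in\cB$
\[
 F_i'(x)=R_x^iK_i=K_iS_x^i,\qquad \|R_x^i-I\|\le\kappa,\qquad\|S_x^i-I\|\le\kappa .
\]
\end{itemize}
\end{assumption}

Linear problems satisfy (ii) with $\kappa=0$. The factorization with $R_x^i$ is the range invariance used in \cite{HNS,Zhou}. The one with $S_x^i$ is an additional requirement, which is verified for nonlinear deconvolution in Section \ref{sec:ex}.

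Let $B=K^*K$, and let $\varphi_j$ be orthonormal eigenvectors of $B$ with eigenvalues $\sigma_1^2\ge\sigma_2^2\ge\dots>0$. We use the source condition
\begin{equation}\label{eqn:source}
 x^\dag-x_1=B^\nu w,\qquad \nu\in(0,\tfrac12).
\end{equation}
Since $(1-\kappa)^2B\le F'(x^\dag)^*F'(x^\dag)\le(1+\kappa)^2B$, Lemma \ref{lem:op}(i),(iii) show that \eqref{eqn:source} is equivalent to the source condition of \cite{Zhou}, up to a constant factor in $\|w\|$.

\begin{assumption}\label{ass:step}
The parameters $\eta_k>0$ and $\lambda_k\ge0$ are deterministic, and $\eta_k(1+\lambda_k)\le1$.
\end{assumption}

No decay or monotonicity of the parameters is required. Next we specify the models.

\begin{definition}
A \emph{model} is a family of continuously differentiable maps $G_i:\cB\to Y$. We put $L_G=\max_i\sup_{\cB}\|G_i'\|$. The model is \emph{consistent} if
\begin{equation}\label{eqn:cons}
 G_i'(x)^*\big(G_i(x)-F_i(x)\big)=0,\qquad i=1,\dots,n,
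\end{equation}
for all $x\in\cB$. It is a \emph{best-fit} model if $\|G_i(x)-F_i(x)\|\le\|G_i(z)-F_i(x)\|$ for all $i$ and all $x,z\in\cB$. For $\eps\ge0$, $\cG_\eps$ denotes the set of consistent models with $\|G_i'(x)-F_i'(x)\|\le\eps$ for all $i$ and all $x\in\cB$.
\end{definition}

Best-fit models are consistent. They are the analogue of proper scoring rules in statistics \cite{Savage}. Consistency does not require $G=F$, and it cannot be avoided when the learned term persists.

\begin{prop}\label{prop:nec}
Let Assumption \ref{ass:step} hold with $\eta_k\lambda_k\not\to0$. Suppose that, for exact data and some starting point, the iterates \eqref{eqn:dsgd} stay in $\cB$ and converge to $x^\dag$ in probability. Then \eqref{eqn:cons} holds at $x=x^\dag$. Hence a model with which every $x^\dag\in\cB$ can be recovered in this way is consistent.
\end{prop}

Our first main result limits the speed of DSGD. It uses no second derivatives, and its constants do not depend on $n$.

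\begin{theorem}[Lower bounds]\label{thm:lower}
Let Assumption \ref{ass:step} hold, let $G\in\cG_\eps$, and suppose that the iterates for exact data stay in $\cB$.
\begin{itemize}
\item[\rm(i)] If $e_1$ is a multiple of $\varphi_j$ and $\nrm{e_l}\le c_0\|e_1\|$ for $l\le k$, then
\[
 \nrm{e_{k+1}}\ge\big(1-10c_0\,\sigma_j\,\omega(k)\big)\|e_1\| .
\]
\item[\rm(ii)] If $\theta\in(0,1)$ and $\nrm{e_k}\le a\,\omega(k)^{-\theta}$ for all $k$, then $\|P_s[B^{1/2}]e_1\|\le c\,as^\theta$ for all $s>0$, where $c$ depends only on $\theta$.
\item[\rm(iii)] Let $\dim X=\infty$. There is $w$, of arbitrarily small norm and independent of $\eps$, $G$ and the parameters, such that for the solution \eqref{eqn:source} the bound $\E[\|e_k\|^2]=O(k^{-\gamma})$ fails for every $\gamma>4\nu$.
\end{itemize}
\end{theorem}

The model that attains these bounds needs one unused direction in the data space.

\begin{assumption}\label{ass:spare}
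For each $i$ there is a unit vector $u_i\in Y$ orthogonal to the range of $K_i$.
\end{assumption}

This can always be arranged by appending a measurement with value zero to each equation, which changes neither the problem nor SGD.

Fix $\eps\in(0,1]$. Let $K_i=U_i|K_i|$ be the polar decomposition, and let $V_i=(\eps I-|K_i|)_+$. Let $\phi_i(x)$ be the element of $\mathcal N(K_i)^\perp$ with $K_i\phi_i(x)=F_i(x)-F_i(x_1)$; it exists by Assumption \ref{ass:F}(ii). Define
\begin{equation}\label{eqn:model}
 G_i^\eps(x)=F_i(x)+U_iV_i\phi_i(x)+g_i(x)u_i,\qquad
 g_i(x)=\big(4\eps^2\rho^2-\eps\ip{V_i\phi_i(x)}{\phi_i(x)}\big)^{1/2}.
\end{equation}
This model does not depend on $x^\dag$, $\nu$ or $\delta$. Lemma \ref{lem:model} shows that $G^\eps\in\cG_{2\eps}$ and $\eps\rho\le\|G_i^\eps(x)-F_i(x)\|\le3\eps\rho$.

The models tested in \cite{Zhou} set the small singular values to zero. In contrast, the second term of \eqref{eqn:model} raises them to $\eps$, and the third term restores consistency. For linear $F$, the outputs of $G_i^\eps$ in the directions of very small singular values lie on an almost spherical cap, with the exact data close to its centre. A small change of the data then moves the nearest point of the cap a long way. In infinite dimensions, $G^\eps$ violates the condition in \cite{Zhou} that $G'(x^\dag)$ factor through $F'(x^\dag)$.

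\begin{theorem}[Convergence rates for commuting blocks]\label{thm:upper}
Let Assumption \ref{ass:spare} hold and let the operators $K_i^*K_i$ commute. Use the model $G^\eps$ with $\lambda_k=1$ and $\eta_k=\eta\in(0,\frac12]$. For each $\theta\in(0,1)$ there are $\kappa_*,c^*>0$, depending only on $n$, $\eta$ and $\theta$, with the following property. If $\kappa\le\kappa_*$ and $\|P_s[B^{1/2}]e_1\|\le as^\theta$ for all $s>0$, then for every $k$ with
\begin{equation}\label{eqn:ball}
 3\|e_1\|+4\sqrt n\,\delta\,\omega(k)<\rho
\end{equation}
the iterates $x_1^\delta,\dots,x_k^\delta$ lie in $\cB$ and
\begin{equation}\label{eqn:upper}
 \nrm{e_k^\delta}\le c^*\big(a\,\omega(k)^{-\theta}+\delta\,\omega(k)\big).
\end{equation}
Under \eqref{eqn:source} one may take $\theta=2\nu$ and $a=\|w\|$.
\end{theorem}

The hypothesis on $e_1$ is the conclusion of Theorem \ref{thm:lower}(ii). So, under the assumptions of Theorem \ref{thm:upper}, $G^\eps$ is optimal for each individual solution: if some consistent model with bounded derivative achieves $\nrm{e_k}=O(k^{-\theta})$, then so does $G^\eps$. The stochastic range invariance condition of \cite{JZZ,Zhou} is not needed.

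Together, the two theorems determine the iteration complexity. Fix $W>0$, $c_0\ge1$ and $C>0$. Let $N(\delta,\eps)$ be the least $k$ for which there are a model in $\cG_\eps$ and parameters as in Assumption \ref{ass:step}, all allowed to depend on $\delta$, with the following property. For every solution \eqref{eqn:source} with $\|w\|\le W$ and all data of noise level at most $\delta$, the first $k$ iterates lie in $\cB$, and
\begin{equation}\label{eqn:goal}
 \nrm{e_k^\delta}\le C\,W^{\frac1{1+2\nu}}\delta^{\frac{2\nu}{1+2\nu}},\qquad
 \max_{l\le k}\nrm{e_l}\le c_0\|e_1\| .
\end{equation}
The first inequality asks for order optimal accuracy. The second concerns exact data and is what we mean by \emph{stability}.

\begin{corollary}[Iteration complexity]\label{cor:N}
Let Assumption \ref{ass:spare} hold, let the $K_i^*K_i$ commute, and let $\kappa\le\kappa_*$, where $\kappa_*$ is taken for $\eta=\frac12$ and $\theta=2\nu$. Suppose that $\dim X=\infty$, $\inf_j\sigma_{j+1}/\sigma_j>0$, $(3+4\sqrt n)W<\rho$ and $C\ge5c^*$. Then for all sufficiently small $\delta$, uniformly in $\eps\in(0,1]$,
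\[
 N(\delta,\eps)\asymp\min\Big\{(W/\delta)^{\frac2{1+2\nu}},\ \eps^{-1}(W/\delta)^{\frac1{1+2\nu}}\Big\}.
\]
The lower bound does not need Assumption \ref{ass:spare}, commutativity or $\kappa\le\kappa_*$.
\end{corollary}

Thus the best speed-up over the Landweber count is of order $\max\{1,\eps/s\}$, where $s=(\delta/W)^{1/(1+2\nu)}$ is the smallest singular value that has to be resolved. A consistent model whose derivative is accurate to within $s$ cannot help by more than a constant factor.

Without commutativity, the relevant operator is
\[
 T=\frac1n\sum_{i=1}^n|K_i| .
\]

\begin{theorem}[Arbitrary blocks]\label{thm:general}
Let $\theta\in(0,1)$.
\begin{itemize}
\item[\rm(i)] Let Assumption \ref{ass:spare} hold, and use $G^\eps$ with $\lambda_k=1$ and $\eta_k=\eta\in(0,\frac12]$. There are $\kappa_*,c^*>0$, depending only on $n$, $\eta$ and $\theta$, such that if $\kappa\le\kappa_*$ and $\|P_s[T^{1/2}]e_1\|\le as^\theta$ for all $s>0$, then for every $k$ satisfying \eqref{eqn:ball}
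\[
 \nrm{e_k^\delta}\le c^*\big(a\,(\eps k)^{-\theta/2}+\delta\,\omega(k)\big).
\]
\item[\rm(ii)] Conversely, let $F$ be linear and let $G$ be a best-fit model. Let Assumption \ref{ass:step} hold with $\eta_k(1+\lambda_kL_G)\le1$. If the iterates for exact data stay in $\cB$ and $\nrm{e_k}\le ak^{-\theta/2}$ for all $k$, then $\|P_s[T^{1/2}]e_1\|\le c\,as^\theta$ for all $s>0$, where $c$ depends only on $\theta$.
\end{itemize}
\end{theorem}

For linear $F$, the model $G^\eps$ is itself a best-fit model (Lemma \ref{lem:model}). Hence Theorem \ref{thm:general} characterizes the solutions with $3\|e_1\|<\rho$ for which this class can achieve $\E[\|e_k\|^2]=O(k^{-\theta})$.

Finally, a gain in order requires a nonlinear model even when $F$ is linear. The next result needs neither consistency nor stability. It applies to the truncated singular value decompositions in \cite{Zhou} and to the least-squares models in \cite{Aspri}.

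\begin{prop}\label{prop:affine}
Let $F$ be linear and $G$ affine. Let Assumption \ref{ass:step} hold with $\eta_k(1+\lambda_kL_G^2)\le1$. Then for all $j$, $k$ and $\beta\in(0,\rho)$, one of the two solutions $x^\dag=x_1\pm\beta\varphi_j$ satisfies $\nrm{e_{k+1}}\ge(1-\sigma_j\sqrt k)\|e_1\|$.
\end{prop}

\section{Lower bounds for the data-driven SGD}\label{sec:lower}

The data are exact throughout this section.

\subsection{Consistent models}

\begin{proof}[Proof of Proposition \ref{prop:nec}]
Suppose that $b=G_i'(x^\dag)^*(G_i(x^\dag)-y_i^\dag)\ne0$ for some $i$. Choose $c>0$ such that $\eta_k\lambda_k\ge c$ for infinitely many $k$. By continuity, there is a neighbourhood $\mathcal U$ of $x^\dag$ on which
\[
 \|G_i'(x)^*(G_i(x)-y_i^\dag)\|\ge\tfrac12\|b\|,\qquad
 \|F_i'(x)^*(F_i(x)-y_i^\dag)\|\le\tfrac c4\|b\| .
\]
For these $k$, since $\eta_k\le1$, we have $\|x_{k+1}-x_k\|\ge\frac c4\|b\|$ on the event $\{x_k\in\mathcal U,\ i_k=i\}$. The probability of this event tends to $1/n$. This is impossible, because $x_{k+1}-x_k\to0$ in probability.
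\end{proof}

The learned gradient lies in the range of $G_i'(x)^*$, which may contain arbitrarily rough vectors. The next lemma will force it into the range of $F_i'(x)^*$.

\begin{lemma}\label{lem:sym}
If $G$ is consistent, then $G_i'(x)^*F_i'(x)=F_i'(x)^*G_i'(x)$ for all $i$ and all $x\in\cB$.
\end{lemma}
\begin{proof}
Fix $a,b\in X$, and put $f(s,t)=F_i(x+sa+tb)$ and $g(s,t)=G_i(x+sa+tb)$. By \eqref{eqn:cons}, $\ip{f}{{\rm d}g}=\ip{g}{{\rm d}g}=\frac12{\rm d}\|g\|^2$. Hence $\oint\ip{f-f(0,0)}{{\rm d}g}=0$ along the boundary of $[0,\tau]^2$ for small $\tau$. Uniformly on this square, as $\tau\to0$,
\[
 f-f(0,0)=sF_i'(x)a+tF_i'(x)b+o(\tau),\qquad
 {\rm d}g=(G_i'(x)a+o(1))\,{\rm d}s+(G_i'(x)b+o(1))\,{\rm d}t .
\]
Since $\oint s\,{\rm d}t=-\oint t\,{\rm d}s=\tau^2$ and $\oint s\,{\rm d}s=\oint t\,{\rm d}t=0$, we obtain
\[
 0=\tau^2\big(\ip{F_i'(x)a}{G_i'(x)b}-\ip{F_i'(x)b}{G_i'(x)a}\big)+o(\tau^2).
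\]
Divide by $\tau^2$ and let $\tau\to0$.
\end{proof}

\subsection{The speed limit}

For $x\in\cB$ and $e=x-x^\dag$, put $\bar S_x^i=\int_0^1S^i_{x^\dag+te}\,{\rm d}t$. Assumption \ref{ass:F}(ii) gives $F_i(x)-y_i^\dag=K_i\bar S_x^ie$. It also shows that both $Z=S_x^i-I$ and $Z=\bar S_x^i-I$ satisfy
\begin{equation}\label{eqn:Z}
 \|Zh\|\le\kappa\|h\|,\qquad\|K_iZh\|\le\kappa\|K_ih\|\qquad(h\in X).
\end{equation}

\begin{lemma}\label{lem:speed}
Let Assumption \ref{ass:step} hold, $G\in\cG_\eps$, and $x_m,\dots,x_{\ell-1}\in\cB$. Then for all $h\in X$
\[
 \big|\E[\ip{e_\ell-e_m}{h}]\big|\le10\,\omega(\ell-m)\,\|Kh\|\max_{m\le j<\ell}\nrm{e_j}.
\]
\end{lemma}
\begin{proof}
Fix $j$ and write $i=i_j$, $\tau_j=\eta_j(1+\lambda_j)\le1$, and
\[
 r_j=F_i(x_j)-y_i^\dag,\qquad A=F_i'(x_j),\qquad \Delta=G_i'(x_j)-A .
\]
By \eqref{eqn:cons}, $G_i'(x_j)^*(G_i(x_j)-y_i^\dag)=G_i'(x_j)^*r_j$. Therefore
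\begin{equation}\label{eqn:step}
 e_{j+1}=e_j-\tau_jA^*r_j-\eta_j\lambda_j\Delta^*r_j .
\end{equation}

\emph{Step 1: the residuals.} By \eqref{eqn:Z} and $\kappa\le\frac1{10}$, we have $\|Ae_j-r_j\|\le2\kappa\|K_ie_j\|\le\frac29\|r_j\|$, $\|A\|\le\frac{11}{10}$ and $\|r_j\|\le\frac{11}{10}\|e_j\|$. Hence
\[
 \|e_j-\tau_jA^*r_j\|^2\le\|e_j\|^2-\big(\tfrac{14}9-\tfrac{121}{100}\big)\tau_j\|r_j\|^2\le\|e_j\|^2-\tfrac13\tau_j\|r_j\|^2 .
\]
The last term in \eqref{eqn:step} has norm at most $\tau_j\eps\|r_j\|$. Young's inequality then gives
\begin{align*}
 \|e_{j+1}\|^2&\le\|e_j\|^2-\tfrac13\tau_j\|r_j\|^2+2\tau_j\eps\|r_j\|\|e_j\|+\eps^2\|r_j\|^2\\
 &\le(1+8\eps^2)\|e_j\|^2-\tfrac16\tau_j\|r_j\|^2 .
\end{align*}
Let $t=\ell-m$ and $\mathsf m=\max_{m\le j<\ell}\nrm{e_j}$. Taking expectations and summing yields $\sum_j\tau_j\nrm{r_j}^2\le6(1+8\eps^2t)\mathsf m^2$. By the Cauchy--Schwarz inequality,
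\begin{equation}\label{eqn:res}
 \sum_{j=m}^{\ell-1}\tau_j\nrm{r_j}\le\big(6t+48\eps^2t^2\big)^{1/2}\mathsf m\le7\,\omega(t)\,\mathsf m .
\end{equation}

\emph{Step 2: the increments.} We have $r_j=Az_j$ with $z_j=(S_{x_j}^i)^{-1}\bar S_{x_j}^ie_j$, and $\|z_j\|\le\frac{11}9\|e_j\|$. Lemma \ref{lem:sym} gives $\Delta^*A=A^*\Delta$, so $\Delta^*r_j=A^*\Delta z_j$. Thus \eqref{eqn:step} becomes $e_{j+1}-e_j=-K_i^*\zeta_j$, where
\[
 \zeta_j=(R_{x_j}^i)^*\big(\tau_jr_j+\eta_j\lambda_j\Delta z_j\big),\qquad
 \|\zeta_j\|\le\tfrac{11}{10}\tau_j\|r_j\|+2\eps\|e_j\| .
\]
Since $\E[\|K_{i_j}h\|^2]=\|Kh\|^2$, we get $|\E[\ip{e_{j+1}-e_j}h]|\le\nrm{\zeta_j}\,\|Kh\|$. Summing over $j$ and using \eqref{eqn:res} proves the claim.
\end{proof}

Each of the functions $\Omega(k)=\sqrt k$, $\Omega(k)=k$ and $\Omega(k)=\omega(k)$ satisfies
\begin{equation}\label{eqn:growth}
 (k/m)^{1/2}\le\Omega(k)/\Omega(m)\le k/m\qquad(0<m\le k).
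\end{equation}

\begin{lemma}\label{lem:conv}
Let $Q\ge0$, let $\Omega$ satisfy \eqref{eqn:growth}, and suppose that for all $m<\ell$ and $h\in X$
\[
 |\E[\ip{e_\ell-e_m}h]|\le c_1\Omega(\ell-m)\|Qh\|\max_{m\le j<\ell}\nrm{e_j}.
\]
If $\theta\in(0,1)$ and $\nrm{e_k}\le a\,\Omega(k)^{-\theta}$ for all $k$, then $\|P_s[Q]e_1\|\le c\,as^\theta$ for all $s>0$, where $c$ depends only on $c_1$ and $\theta$.
\end{lemma}
\begin{proof}
If $s\,\Omega(1)>1$, then $\|e_1\|\le as^\theta$. Otherwise let $J\ge0$ be maximal with $s\,\Omega(2^J)\le1$, so that $s\,\Omega(2^J)>\frac12$. Let $h$ be a unit vector in the range of $P_s[Q]$. Telescoping over the indices $2^l$ gives
\[
 |\ip{e_1}h|\le a\,\Omega(2^J)^{-\theta}+c_1sa\sum_{l=0}^{J-1}\Omega(2^l)^{1-\theta}
 \le as^\theta\Big(2+c_1\sum_{l\ge1}2^{-l(1-\theta)/2}\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Assertion (i) is Lemma \ref{lem:speed} with $m=1$, $\ell=k+1$ and $h=\varphi_j$. Assertion (ii) follows from Lemmas \ref{lem:speed} and \ref{lem:conv} with $Q=B^{1/2}$.

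For (iii), choose $j_1<j_2<\cdots$ with $\sigma_{j_l}\le2^{-l}$, and let $w$ be a small positive multiple of $\sum_ll^{-1}\varphi_{j_l}$. Suppose that the bound holds with some $\gamma>4\nu$. We may assume $\theta=\gamma/2<1$. Since $\omega(k)\le(1+\eps)k$, assertion (ii) applies. With $s=\sigma_{j_l}$ it gives $l^{-1}=O(\sigma_{j_l}^{\theta-2\nu})=O(2^{-l(\theta-2\nu)})$, which is false.
\end{proof}

\begin{remark}[Decaying step sizes]\label{rem:decay}
For linear $F$, the barrier in (iii) also holds for a constant weight $\lambda>0$ and any steps with $\eta_k(1+\lambda)\le1$ and $\sum_k\eta_k=\infty$. Here $G$ may be any model with $L_G<\infty$ for which every $x^\dag\in\cB$ is recovered in mean square from some starting point, with iterates in $\cB$.

Indeed, let $b=G'(x^\dag)^*(G(x^\dag)-F(x^\dag))$. If $\nrm{e_k}\to0$, then bounded convergence gives $\E[x_{k+1}-x_k]=-\eta_k(\lambda b+o(1))$. Since $\sum_k\eta_k=\infty$, this forces $b=0$. So \eqref{eqn:cons} holds on $\cB$ for the pair $(F,G)$. Lemma \ref{lem:sym}, applied to this pair, yields
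\[
 \E[e_{k+1}-e_k]=-\eta_kK^*\E[(K+\lambda G'(x_k))e_k].
\]
Hence Lemma \ref{lem:conv} applies with $Q=B^{1/2}$, $\Omega(k)=k$ and $c_1=\max(1,L_G)$, and the proof of (iii) is unchanged.
\end{remark}

\subsection{Best-fit and affine models}

Let $F$ be linear and $G$ consistent. By Lemma \ref{lem:sym}, $H_i(x)=G_i'(x)^*K_i$ is self-adjoint. By \eqref{eqn:cons} at the point $x+th$,
\begin{equation}\label{eqn:J}
 \frac{\rm d}{{\rm d}t}\,\frac12\|G_i(x+th)-F_i(x)\|^2=t\,\ip{H_i(x+th)h}h .
\end{equation}
Since $H_i$ is continuous and $\cB$ is convex, $G$ is a best-fit model if and only if $H_i(x)\ge0$ for all $i$ and $x$.

\begin{proof}[Proof of Theorem \ref{thm:general}{\rm(ii)}]
We have $e_{j+1}=(I-A_j)e_j$ with $A_j=\eta_j(K_{i_j}+\lambda_jG_{i_j}'(x_j))^*K_{i_j}\ge0$. The condition on the step size gives $A_j^2\le|K_{i_j}|^2$. Hence $A_j\le|K_{i_j}|\le I$ by Lemma \ref{lem:op}(i), and $\|e_{j+1}\|^2\le\|e_j\|^2-\ip{A_je_j}{e_j}$. Moreover, $\E[\ip{A_jh}h]\le\ip{Th}h$. The Cauchy--Schwarz inequality now gives
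\begin{equation}\label{eqn:Tspeed}
 |\E[\ip{e_\ell-e_m}h]|\le\|T^{1/2}h\|\sum_{j=m}^{\ell-1}\E[\ip{A_je_j}{e_j}]^{1/2}
 \le\sqrt{\ell-m}\;\|T^{1/2}h\|\,\nrm{e_m}.
\end{equation}
Apply Lemma \ref{lem:conv} with $Q=T^{1/2}$ and $\Omega(k)=\sqrt k$.
\end{proof}

The proof also shows that, in this setting, stability holds automatically with $c_0=1$.

\begin{proof}[Proof of Proposition \ref{prop:affine}]
Run the iteration for both solutions with the same indices, and let $d_l$ be the difference of the iterates. For $i=i_l$ define $A:X\to Y^2$ and $z\in Y^2$ by
\[
 A=(K_i,\sqrt{\lambda_l}\,G_i'),\qquad z=2\beta\,(K_i\varphi_j,\sqrt{\lambda_l}\,K_i\varphi_j).
\]
Then $d_{l+1}=d_l-\eta_lA^*(Ad_l-z)$ and $\eta_l\|A\|^2\le1$. By \eqref{eqn:onestep},
\[
 \|d_{l+1}\|^2\le\|d_l\|^2+\eta_l\|z\|^2\le\|d_l\|^2+4\beta^2\|K_i\varphi_j\|^2 .
\]
Since $d_1=0$, this gives $\nrm{d_{k+1}}\le2\beta\sigma_j\sqrt k$. The two solutions are at distance $2\beta$, so the triangle inequality proves the claim.
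\end{proof}

\section{Convergence rates}\label{sec:rate}

In this section Assumption \ref{ass:spare} holds, $\eps\in(0,1]$, $G=G^\eps$, $\lambda_k=1$ and $\eta_k=\eta\le\frac12$. The letter $c$ denotes constants that depend only on $n$, $\eta$ and $\theta$. We put
\[
 M_i=|K_i|\,(2|K_i|+V_i),\qquad \Sigma=\frac1n\sum_{i=1}^nM_i,\qquad |h|_i=\|M_i^{1/2}h\| .
\]
Thus $M_i=\mu(|K_i|)$ with $\mu(\sigma)=\sigma^2+\sigma\max(\sigma,\eps)$. For $\sigma\in[0,1]$,
\begin{equation}\label{eqn:mu}
 \max(2\sigma^2,\sigma^2+\eps\sigma)\le\mu(\sigma)\le\min\big(2\sigma,\,2(\sigma^2+\eps\sigma)\big).
\end{equation}

\subsection{Recursion on the error}

\begin{lemma}\label{lem:model}
The model \eqref{eqn:model} belongs to $\cG_{2\eps}$ and satisfies $\eps\rho\le\|G_i(x)-F_i(x)\|\le3\eps\rho$ on $\cB$. If $F$ is linear, it is a best-fit model.
\end{lemma}
\begin{proof}
Let $\Pi_i=U_i^*U_i$ be the orthogonal projection onto $\mathcal N(K_i)^\perp$. Integrating $F_i'=K_iS^i$ along a segment gives
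\[
 \phi_i(x)-\phi_i(z)=\Pi_i\int_0^1S^i_{z+t(x-z)}(x-z)\,{\rm d}t .
\]
So $\phi_i$ is continuously differentiable with $\phi_i'(x)=\Pi_iS_x^i$, and $\|\phi_i'\|\le\frac{11}{10}$, $\|\phi_i\|\le\frac{11}{10}\rho$. Since $0\le V_i\le\eps I$, it follows that
\[
 \tfrac32\eps\rho\le g_i\le2\eps\rho,\qquad g_i\nabla g_i=-\eps(\phi_i')^*V_i\phi_i,\qquad\|\nabla g_i\|\le\tfrac9{10}\eps .
\]
The vector $u_i$ is orthogonal to the range of $U_i$, which gives the bounds on $\|G_i-F_i\|$. Next,
\begin{equation}\label{eqn:Gprime}
 G_i'(x)h=U_i(|K_i|+V_i)\phi_i'(x)h+\ip{\nabla g_i(x)}h\,u_i,
\end{equation}
so $\|G_i'-F_i'\|\le2\eps$. The identity $(|K_i|+V_i)V_i=\eps V_i$ yields
\[
 (G_i')^*(G_i-F_i)=(\phi_i')^*(|K_i|+V_i)V_i\phi_i+g_i\nabla g_i=0 .
\]
For linear $F$ we have $\phi_i'=\Pi_i$ and $(G_i')^*K_i=(|K_i|+V_i)|K_i|\ge0$. The last assertion follows from \eqref{eqn:J}.
\end{proof}

\begin{lemma}\label{lem:rec}
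If $x_k^\delta\in\cB$ and $i=i_k$, then
\begin{equation}\label{eqn:rec}
 e_{k+1}^\delta=(I-\eta M_i)e_k^\delta-\eta p_k-\eta q_k .
\end{equation}
The nonlinear term $p_k$ satisfies, for all $h\in X$,
\begin{align}
 |\ip{p_k}h|&\le4\kappa\,|e_k^\delta|_i\,|h|_i,\label{eqn:p1}\\
 |\ip{p_k}h|&\le3\kappa\,\big(2|e_k^\delta|_i+\eps\|e_k^\delta\|\big)\|K_ih\| .\label{eqn:p2}
\end{align}
The noise term has the form $q_k=M_i^{1/2}q_k'+q_k''$ with $\|q_k'\|\le2\sqrt n\,\delta$ and $\|q_k''\|\le2\eps\sqrt n\,\delta$.
\end{lemma}
\begin{proof}
Write $x=x_k^\delta$, $e=e_k^\delta$, $S=S_x^i$ and $\bar S=\bar S_x^i$. By \eqref{eqn:cons}, the bracket in \eqref{eqn:dsgd} equals $(F_i'(x)+G_i'(x))^*(K_i\bar Se-\xi_i)$. By \eqref{eqn:Gprime}, $(F_i'(x)+G_i'(x))^*K_i=S^*M_i$. So \eqref{eqn:rec} holds with
\[
 p_k=S^*M_i\bar Se-M_ie,\qquad q_k=-2F_i'(x)^*\xi_i-(G_i'(x)-F_i'(x))^*\xi_i .
\]
We have $\|\xi_i\|\le\sqrt n\,\delta$, and $\|F_i'(x)h\|\le\frac{11}{10}\|K_ih\|\le|h|_i$ by \eqref{eqn:mu}. Lemma \ref{lem:op}(iii) and Lemma \ref{lem:model} give the decomposition of $q_k$.

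For $p_k$ we use the identity
\begin{equation}\label{eqn:pid}
 \ip{p_k}h=\ip{M_i(\bar S-I)e}h+\ip{M_i\bar Se}{(S-I)h}.
\end{equation}
We may assume $\kappa>0$. Let $Z$ be $S-I$ or $\bar S-I$. By \eqref{eqn:Z}, $D=Z/\kappa$ is a contraction with $D^*|K_i|^2D\le|K_i|^2$. Lemma \ref{lem:op}(ii),(i) give $D^*|K_i|D\le|K_i|$. Together with \eqref{eqn:mu}, this yields $|Zh|_i\le\sqrt2\,\kappa|h|_i$. Hence \eqref{eqn:pid} is bounded in modulus by $\sqrt2\,\kappa(2+\sqrt2\,\kappa)|e|_i|h|_i$, which proves \eqref{eqn:p1}.

Finally, put $\psi(z)=2\|K_iz\|+\eps\|z\|$. Then $|\ip{M_iz}h|\le\psi(z)\|K_ih\|$, and $\psi(Zz)\le\kappa\psi(z)$ by \eqref{eqn:Z}. So \eqref{eqn:pid} is also bounded by $\kappa(2+\kappa)\psi(e)\|K_ih\|$, which proves \eqref{eqn:p2}.
\end{proof}

\subsection{Pathwise and stochastic estimates}

\begin{lemma}\label{lem:path}
Let $k$ satisfy \eqref{eqn:ball}. On every path, $x_1^\delta,\dots,x_k^\delta\in\cB$, and for $1\le m<\ell\le k$
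\begin{equation}\label{eqn:path}
 \max\big(\|e_\ell^\delta\|,\mathcal D_{m,\ell}\big)\le2\|e_m^\delta\|+4\sqrt n\,\delta\,\omega(\ell-m),
 \qquad \mathcal D_{m,\ell}^2:=\eta\sum_{j=m}^{\ell-1}|e_j^\delta|_{i_j}^2 .
\end{equation}
For exact data, $\|e_\ell\|$ is nonincreasing.
\end{lemma}
\begin{proof}
Suppose that $x_1^\delta,\dots,x_{\ell-1}^\delta\in\cB$. By \eqref{eqn:p1} and Lemma \ref{lem:op}(iii), $p_j=M_{i_j}^{1/2}p_j'$ with $\|p_j'\|\le4\kappa|e_j^\delta|_{i_j}$. Lemma \ref{lem:energy}, applied to \eqref{eqn:rec}, gives
\[
 \big(\|e_\ell^\delta\|^2+\mathcal D_{m,\ell}^2\big)^{1/2}
 \le\big(\|e_m^\delta\|^2+16\kappa^2\mathcal D_{m,\ell}^2\big)^{1/2}+2\sqrt n\,\delta\,\omega(\ell-m).
\]
Since $4\kappa\le\frac25$, this implies \eqref{eqn:path}, and for $\delta=0$ it implies monotonicity. With $m=1$ we obtain $\|x_\ell^\delta-x_1\|\le3\|e_1\|+4\sqrt n\,\delta\,\omega(k)<\rho$. The lemma follows by induction on $\ell$.
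\end{proof}

Let $\Phi_j^k=(I-\eta M_{i_{k-1}})\cdots(I-\eta M_{i_j})$ for $j<k$, and $\Phi_k^k=I$. These operators are contractions. We treat two cases together:
\[
 \text{(A) the $K_i^*K_i$ commute, } Q=B^{1/2},\ \Omega=\omega;\qquad
 \text{(B) arbitrary blocks, } Q=\Sigma^{1/2},\ \Omega(k)=\sqrt k .
\]
The next lemma is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:smooth}
In both cases, $\nrm{\Phi_j^{j+t}Qv}\le2\sqrt n\,\eta^{-1}\|v\|/\Omega(t)$ for all $t\ge1$ and all deterministic $v\in X$.
\end{lemma}

\subsection{Convergence rates}

\begin{prop}\label{prop:rate}
Consider case {\rm(A)} or {\rm(B)}, and let $\theta\in(0,1)$ and $a>0$. Suppose that for every $s>0$ there is $v\in X$ with
\begin{equation}\label{eqn:approx}
 \|e_1-Qv\|\le as^\theta,\qquad\|v\|\le as^{\theta-1}.
\end{equation}
There is $\kappa_*=\kappa_*(n,\eta,\theta)>0$ such that, if $\kappa\le\kappa_*$, then $\nrm{e_k^\delta}\le c\,b_k$ for all $k$ satisfying \eqref{eqn:ball}, where $b_k=a\,\Omega(k)^{-\theta}+\delta\,\omega(k)$.
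\end{prop}
\begin{proof}
For $k=1$ the bound follows from \eqref{eqn:approx} with $s=1$, since $\|Q\|\le2$ and $\Omega(1)\le2$. Let $k\ge2$ and $m=\lceil k/2\rceil$, so that $k-m\ge k/3$. Unrolling \eqref{eqn:rec} gives $e_k^\delta={\rm I}_1-{\rm I}_2-{\rm I}_3$, where
\[
 {\rm I}_1=\Phi_1^ke_1,\qquad
 {\rm I}_2=\eta\sum_{j=1}^{m-1}\Phi_{j+1}^kp_j,\qquad
 {\rm I}_3=\eta\sum_{j=m}^{k-1}\Phi_{j+1}^kp_j+\eta\sum_{j=1}^{k-1}\Phi_{j+1}^kq_j .
\]

\emph{The term ${\rm I}_1$.} Lemma \ref{lem:smooth} and \eqref{eqn:approx} with $s=1/\Omega(k)$ give $\nrm{{\rm I}_1}\le c\,a\,\Omega(k)^{-\theta}$.

\emph{The term ${\rm I}_2$.} We have $\|K_ih\|\le\sqrt n\,\|B^{1/2}h\|$ and $|h|_i\le\sqrt n\,\|\Sigma^{1/2}h\|$. Use \eqref{eqn:p2} in case (A) and \eqref{eqn:p1} in case (B). By Lemma \ref{lem:op}(iii), $p_j=Q\zeta_j$ with
\[
 \|\zeta_j\|\le c\kappa\big(|e_j^\delta|_{i_j}+\eps\|e_j^\delta\|\big)\ \text{ in case (A)},\qquad
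 \|\zeta_j\|\le c\kappa|e_j^\delta|_{i_j}\ \text{ in case (B)}.
\]
Let $t<\ell\le\min(2t,k)$. In both cases, the Cauchy--Schwarz inequality and \eqref{eqn:path} give
\[
 \sum_{j=t}^{\ell-1}\nrm{\zeta_j}\le\sqrt t\;\E\Big[\sum_{j=t}^{\ell-1}\|\zeta_j\|^2\Big]^{1/2}
 \le c\kappa\,\Omega(t)\big(\nrm{e_t^\delta}+\delta\,\omega(t)\big).
\]
The vector $\zeta_j$ depends only on $i_1,\dots,i_j$, so it is independent of $\Phi_{j+1}^k$. For $j<m$, Lemma \ref{lem:smooth} therefore yields $\nrm{\Phi_{j+1}^kp_j}\le c\,\nrm{\zeta_j}/\Omega(k)$. Splitting the sum into dyadic blocks, we obtain
\[
 \nrm{{\rm I}_2}\le\frac{c\kappa}{\Omega(k)}\sum_{l\ge0:\,2^l<m}\Omega(2^l)\big(\nrm{e_{2^l}^\delta}+b_{2^l}\big).
\]

\emph{The term ${\rm I}_3$.} Apply Lemma \ref{lem:energy} with initial value zero, and then \eqref{eqn:path}. This gives
\[
 \|{\rm I}_3\|\le4\kappa\,\mathcal D_{m,k}+2\sqrt n\,\delta\,\omega(k)\le8\kappa\|e_m^\delta\|+c\,\delta\,\omega(k).
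\]

\emph{Conclusion.} By \eqref{eqn:growth}, $b_m\le2b_k$, and $\Omega(t)b_t\le(t/k)^{(1-\theta)/2}\,\Omega(k)b_k$ for $t\le k$. The latter factors have a bounded sum over $t=2^l\le k$. Fix $\bar k$ satisfying \eqref{eqn:ball}, and let $\Gamma=\max_{k\le\bar k}\nrm{e_k^\delta}/b_k<\infty$. The three estimates give $\Gamma\le c+c\kappa\Gamma$. Hence $\Gamma\le2c$ whenever $\kappa\le\kappa_*:=1/(2c)$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:upper} and \ref{thm:general}{\rm(i)}]
Let $A\ge0$ be injective, and suppose that $\|P_s[A]e_1\|\le as^\theta$ for all $s>0$. The vector $v=A^{-1}(I-P_s[A])e_1$ satisfies $\|e_1-Av\|\le as^\theta$. Splitting the spectrum above $s$ dyadically gives
\[
 \|v\|\le\sum_{l\ge0}(2^ls)^{-1}a\,(2^{l+1}s)^\theta\le c\,as^{\theta-1}.
\]
For $A=B^{1/2}$ this is \eqref{eqn:approx} in case (A), with $a$ replaced by $ca$. Proposition \ref{prop:rate} and Lemma \ref{lem:path} prove Theorem \ref{thm:upper}.

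For $A=T^{1/2}$, use the same decomposition at the level $s/\sqrt\eps$. By \eqref{eqn:mu}, $\eps T\le\Sigma$, so $T^{1/2}v=\Sigma^{1/2}v'$ with $\|v'\|\le\eps^{-1/2}\|v\|$. Thus \eqref{eqn:approx} holds in case (B), with $a$ replaced by $ca\,\eps^{-\theta/2}$. This proves Theorem \ref{thm:general}(i).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:N}]
Put $s=(\delta/W)^{1/(1+2\nu)}$. The required accuracy is $CWs^{2\nu}$, and $\delta/s=Ws^{2\nu}$.

For the upper bound, let $s\le\frac12$ and let $k$ be maximal with $\omega(k)\le1/s$. Then $\omega(k)>1/(2s)$ and $k\le\min\{s^{-2},(\eps s)^{-1}\}$. Use the model $G^{\eps/2}\in\cG_\eps$ with $\eta=\frac12$ and $\lambda_k=1$. Its function \eqref{eqn:omega} lies between $\omega/2$ and $\omega$. Condition \eqref{eqn:ball} holds, since $\|e_1\|\le W$ and $\delta\,\omega(k)\le W$. Theorem \ref{thm:upper} gives $\nrm{e_k^\delta}\le c^*(W(4s)^{2\nu}+\delta/s)\le5c^*Ws^{2\nu}$. Stability follows from Lemma \ref{lem:path}.

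For the lower bound, let $q=\inf_j\sigma_{j+1}/\sigma_j$, and let $s$ be so small that $s'=(2C)^{1/(2\nu)}s<\sigma_1$. Choose $j$ with $s'<\sigma_j\le s'/q$, and take $w=W\varphi_j$ with exact data. If \eqref{eqn:goal} holds at the index $k$, then $\nrm{e_k}<\frac12\|e_1\|$. Theorem \ref{thm:lower}(i), whose proof involves only the iterates up to that index, gives $\omega(k)\ge(20c_0\sigma_j)^{-1}\ge q/(20c_0s')$. Hence $\sqrt k$ or $\eps k$ is at least $q/(40c_0s')$, which is the claim.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Linear inverse problems}

Assume that a zero measurement has been appended to each equation. The following three cases show how the attainable gain depends on the splitting.

\emph{One dominant block.} Suppose that $\|K_1h\|\ge c\|Kh\|$ for some $c>0$, and let $\nu<\frac14$. By Lemma \ref{lem:op}(i), $B^{1/2}\le(n/c)T$ and $B^{2\nu}\le(n/c)^{4\nu}T^{4\nu}$. By Lemma \ref{lem:op}(iii), the source condition \eqref{eqn:source} places $e_1$ in the range of $T^{2\nu}$. Theorem \ref{thm:general}(i) with $\theta=4\nu$ then gives $\nrm{e_k^\delta}=O(k^{-2\nu}+k\delta)$ for fixed $\eps$, as long as \eqref{eqn:ball} holds. So $O(\delta^{-1/(1+2\nu)})$ iterations suffice without commutativity.

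\emph{Nearly parallel blocks.} Let $n=2$, $X=\ell^2\times\ell^2$, $\beta\in[0,1)$, and
\[
 K_\pm(a,b)=\tfrac12\big(2^{-(1-\beta)j}a_j\pm2^{-j}b_j\big)_{j\ge1}.
\]
On the $j$th coordinate plane, $B=\frac14\operatorname{diag}(4^{-(1-\beta)j},4^{-j})$ and $T=B/t_j$, where $t_j\asymp2^{-(1-\beta)j}$ is the common norm of the two rows. Hence $T\asymp B^{1/2}$ on the coordinates $a_j$, and $T\asymp B^{(1+\beta)/2}$ on the coordinates $b_j$. For $\nu<\frac14$ and $3\|w\|<\rho$, Theorem \ref{thm:general}(i) gives
\[
 \E[\|e_k\|^2]=O\big(k^{-4\nu/(1+\beta)}\big).
\]
Let $w$ be a small multiple of $(0,(1/j)_j)$. Then no best-fit model with parameters as in Theorem \ref{thm:general}(ii) improves this exponent. Every exponent in $(2\nu,4\nu]$ is therefore the optimal one, in this class, for some system of two equations.

\emph{Scalar equations.} If each $K_i$ has rank one and norm one, then $T=B$. For $e_1$ parallel to $\varphi_j$, inequality \eqref{eqn:Tspeed} gives $\nrm{e_{k+1}}\ge(1-\sigma_j\sqrt k)\|e_1\|$, uniformly in $n$. So best-fit models do not change the order of the iteration count of a normalized row-action method.

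\subsection{Nonlinear inverse problems}

Let $X=L^2(\mathbb T)$ and $Y=L^2(\mathbb T)\times\mathbb R$, where $\mathbb T$ is the circle. Consider multichannel deconvolution with nonlinear sensors,
\[
 F_i(x)=\big(f_i(a_i*x),0\big).
\]
Here $f_i\in C^\infty(\mathbb R)$, and the real kernels satisfy $|\hat a_i(m)|\asymp(1+|m|)^{-r_i}$ with $r_i>\frac12$. Let $x_1$ be a constant function such that the constants $\gamma_i=f_i'(a_i*x_1)$ are nonzero. This includes the nonlinearity $f_i(t)=t^2$ used in the experiments of \cite{Zhou}.

The convolution $A_ih=a_i*h$ is an isomorphism from $L^2$ onto $H^{r_i}$, and $K_i=(\gamma_iA_i,0)$. So $K$ is compact and injective, and the $K_i^*K_i$ commute. Let $R_x^i$ multiply the first component by $f_i'(A_ix)/\gamma_i$. The space $H^{r_i}$ is an algebra embedded in $L^\infty$, and composition with a smooth function is continuous on it. Hence this multiplier depends continuously on $x$ as an operator on both $L^2$ and $H^{r_i}$, and it is the identity at $x_1$. With $S_x^i=A_i^{-1}R_x^iA_i$, Assumption \ref{ass:F} holds after rescaling $F$, and $\kappa\to0$ as $\rho\to0$. The singular values decay polynomially. Therefore Corollary \ref{cor:N} applies on a sufficiently small ball, for every $\nu\in(0,\frac12)$. In this example $U_i$ and $V_i$ are Fourier multipliers.

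\section{Concluding remarks}\label{sec:conc}

For consistent models and stable iterations, the learned term in \eqref{eqn:dsgd} can replace the Landweber time scale $\sqrt k$ by $\sqrt k+\eps k$, and by nothing faster. The bound is attained for commuting blocks with small nonlinearity. The gain comes from the error and the curvature of the model, which the earlier analysis treats as perturbations.

Three questions remain open. First, $G^\eps$ is computed from $F$, as are the truncated decompositions in \cite{Zhou}. We have not shown that training produces such a model, and we count iterations rather than arithmetic operations. Second, nonlinear inconsistent models with $\eta_k\lambda_k\to0$ are covered by our lower bounds only in the situation of Remark \ref{rem:decay}. Third, for noncommuting blocks we have not characterized the attainable mean-square rates of order $1/k$ or faster.

\appendix
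\section{Auxiliary estimates}\label{app}

We use three classical facts about bounded operators on Hilbert spaces.

\begin{lemma}\label{lem:op}\leavevmode
\begin{itemize}
\item[\rm(i)] {\rm(L\"owner--Heinz \cite{Heinz})} If $0\le A_1\le A_2$ and $t\in(0,1]$, then $A_1^t\le A_2^t$.
\item[\rm(ii)] {\rm(Hansen \cite{Hansen})} If $A\ge0$ and $\|D\|\le1$, then $D^*A^{1/2}D\le(D^*AD)^{1/2}$.
\item[\rm(iii)] {\rm(Douglas \cite{Douglas})} If $Q\ge0$ and $AA^*\le c^2Q^2$, then $A=QD$ with $\|D\|\le c$. In particular, if $|\ip ph|\le c\|Qh\|$ for all $h$, then $p=Q\zeta$ with $\|\zeta\|\le c$.
\end{itemize}
\end{lemma}

If $\eta\|A\|^2\le1$, expanding the square gives
\begin{equation}\label{eqn:onestep}
 \|d-\eta A^*(Ad-z)\|^2\le\|d\|^2-2\eta\ip{Ad}{Ad-z}+\eta\|Ad-z\|^2=\|d\|^2-\eta\|Ad\|^2+\eta\|z\|^2 .
\end{equation}
The rest of the appendix uses the notation of Section \ref{sec:rate}. Note that $\eta\|M_i\|\le1$.

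\begin{lemma}\label{lem:energy}
If $d_{j+1}=(I-\eta M_{i_j})d_j-\eta M_{i_j}^{1/2}\alpha_j-\eta\beta_j$ for $m\le j<\ell$, then
\[
 \Big(\|d_\ell\|^2+\eta\sum_{j=m}^{\ell-1}|d_j|_{i_j}^2\Big)^{1/2}
 \le\Big(\|d_m\|^2+\eta\sum_{j=m}^{\ell-1}\|\alpha_j\|^2\Big)^{1/2}+\eta\sum_{j=m}^{\ell-1}\|\beta_j\| .
\]
\end{lemma}
\begin{proof}
By \eqref{eqn:onestep}, $\|d_{j+1}+\eta\beta_j\|^2+\eta|d_j|_{i_j}^2\le\|d_j\|^2+\eta\|\alpha_j\|^2$. Denote the left-hand side of the claim by $z_\ell$. The triangle inequality gives $z_{j+1}\le(z_j^2+\eta\|\alpha_j\|^2)^{1/2}+\eta\|\beta_j\|$. The claim follows by induction, because $((u+v)^2+t)^{1/2}\le(u^2+t)^{1/2}+v$ for $u,v,t\ge0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:smooth}]
\emph{Case} (A). The compact operators $|K_i|$ have a common orthonormal eigenbasis. Fix a basis vector with eigenvalues $s_1,\dots,s_n$. The corresponding eigenvalue of $B$ is $\sigma^2=\frac1n\sum_is_i^2$, and $\frac1n\sum_is_i\ge\sigma/\sqrt n$. By \eqref{eqn:mu},
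\[
 \frac1n\sum_{i=1}^n(1-\eta\mu(s_i))^2\le1-\frac\eta n\sum_{i=1}^n\mu(s_i)\le\exp\big(-\eta(\sigma^2+\eps\sigma/\sqrt n)\big).
\]
By independence, $\Phi_j^{j+t}B^{1/2}$ multiplies this coordinate by a factor whose mean square is at most
\[
 \sigma^2\exp\big(-\eta t(\sigma^2+\eps\sigma/\sqrt n)\big)\le\min\Big\{\frac1{\eta t},\frac n{(\eta\eps t)^2}\Big\}\le\frac{4n}{\eta^2\omega(t)^2}.
\]
Summing over the basis proves the claim.

\emph{Case} (B). We follow the idea of Berthier, Bach and Gaillard \cite{BBG} of tracking the iterates in a stronger norm. Since $M_i\le n\Sigma$, we can write $M_i^{1/2}=\Sigma^{1/2}D_i$ with $\|D_i\|\le\sqrt n$. As $\Sigma$ is injective, $\frac1n\sum_iD_iM_i^{1/2}=\Sigma^{1/2}$. Let $d_l=\Phi_j^l\Sigma^{1/2}v$. Then $d_l=\Sigma^{1/2}v_l$, where $v_j=v$ and $v_{l+1}=v_l-\eta D_{i_l}M_{i_l}^{1/2}d_l$. Conditioning on $i_1,\dots,i_{l-1}$ gives
\[
 \nrm{v_{l+1}}^2\le\nrm{v_l}^2-2\eta\nrm{d_l}^2+n\eta^2\,\E[|d_l|_{i_l}^2].
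\]
By Lemma \ref{lem:energy}, $\|d_l\|$ is nonincreasing and $\eta\sum_l|d_l|_{i_l}^2\le\|d_j\|^2\le2\|v\|^2$. Summing over $j\le l<j+t$ yields $2\eta t\,\nrm{d_{j+t}}^2\le(1+n)\|v\|^2$, which implies the claim.
\end{proof}

\end{document}
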